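\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Exact Sharpening Rate of a Monitored Gas of Non-Colliding Diffusive Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an observer who monitors $N$ non-colliding random walkers on a ring of $L$ sites through noisy local measurements and tries to infer $N$. For Gaussian noise and one-sided hopping we find the stationary law of the many-body posterior and, for $N+1\le L/2$, exact contour integrals for the long-time rates at which the hypotheses $N\pm1$ are rejected. We then take the diffusive and thermodynamic limits of these rates, at arbitrary relative speed, with density $\rho$ and monitoring strength $c$. The decay rate of the posterior probability of a wrong particle number converges to $(c^2/\pi^2)\int_{2\pi^2\rho/c}^\infty u\,du/(e^u+1)$. This is positive for every $c>0$, so in this limit the gas has no charge-fuzzy phase. At weak monitoring the rate behaves as $2c\rho\,e^{-2\pi^2\rho/c}$ and vanishes to all orders of perturbation theory. The derivation is rigorous and uses no replicas.
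\end{abstract}

\maketitle

When a monitored many-body system conserves a charge, one can ask how quickly the measurement record reveals its value. In one dimension this question distinguishes two phases~\cite{agrawal,barratt}. In the fuzzy phase the learning rate vanishes as the inverse of the system size, and in the sharp phase it stays finite. The phenomenon also occurs in classical systems, where it is a problem of Bayesian inference for a fluctuating height field~\cite{nahum}. A transition has been proved for a related reconstruction problem for the Gaussian free field~\cite{garban}. Quantitative predictions, however, come from numerics and from field theories of $n\to1$ replicas.

Much more is known about a single diffusing particle, whose posterior is a normalized directed-polymer partition function~\cite{jin,kim,mcculloch}. Gerbino, Giachetti, Le Doussal and De Luca~\cite{gerbino} used exact results on the Kardar-Parisi-Zhang (KPZ) equation to find that any constant monitoring strength localizes the particle on the line, and computed the residual entropy. Whether this survives at finite density is not obvious. Under weak monitoring the one-particle localization length $1/c$ exceeds the distance $1/\rho$ between particles, and the observer may lose count. Non-crossing polymers in \emph{independent} disorder have been studied by the replica Bethe ansatz~\cite{kardar,emig,deluca} and by probabilistic and spectral methods~\cite{barraquand,duits,mu}. In the monitoring problem the disorder is generated by the hidden particles and inherits their long-range correlations. Moreover, the learning rate is a difference of order one between two extensive free energies.

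In this Letter we compute this rate for non-colliding particles. In the diffusive limit on a large ring, the hypotheses of one particle too many ($+$) and one too few ($-$) are rejected at the rates
\be
\Delta_\pm(c,\rho)=\frac{c^2}{\pi^2}\int_{2\pi^2\rho/c}^{\infty}\frac{u\,du}{e^u\pm1}.
\label{eq:main}
\ee
Both are positive for all $c,\rho>0$: arbitrarily weak monitoring sharpens the charge. The proof constructs the stationary law of the posterior, reduces its normalization to a contour integral, and expands that integral in a convergent series. Technical steps are completed in the End Matter (EM).

\textit{Discrete model and non-crossing polymers.}---Let $\mathcal C_k$ be the set of $k$-element subsets of $\mathbb Z/L\mathbb Z$. For a function $p$ on $\mathcal C_k$, let $(Ap)_I$ be the sum of $p_{I'}$ over the configurations $I'$ obtained from $I$ by moving one particle one step to the right, onto an empty site. The matrix $A$ is the fermionic second quantization of the shift $(Sf)_x=f_{x+1}$ on
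\be
\mathcal H_k=\{f:\ f_{x+L}=(-1)^{k-1}f_x\}.
\ee
It is normal. Its eigenvalue of largest real part is simple, and this eigenvalue and its unit eigenvector are
\be
E_k=\frac{\sin(\pi k/L)}{\sin(\pi/L)},\qquad
\psi_k(I)\propto\prod_{\{x,x'\}\subset I}\Big|\sin\frac{\pi(x-x')}{L}\Big|.
\ee
The state $\psi_k$ fills the modes $e^{2\pi\ii jx/L}$ with $j\in\mathcal F_k:=\{-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2\}$.

The hidden configuration $J_t\in\mathcal C_N$, with $1\le N<L$, jumps from $I'$ to $I$ at rate $rA_{II'}\psi_N(I)/\psi_N(I')$ and starts from its stationary law $\psi_N^2$. This describes walkers that hop to the left at rate $r$ and are conditioned never to collide; see also Ref.~\cite{popkov}. With $n_x\in\{0,1\}$ the occupation of site $x$, the observer receives
\be
dY_x=n_x\,dt+dB_x ,
\ee
where the $B_x$ are independent standard Brownian motions. The monitoring rate sets the unit of time, so large $r$ means weak monitoring.

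An observer who assumes that there are $k$ particles solves the linear filtering equation~\cite{wonham,zakai}
\be
dp_I=r(Ap)_I\,dt+p_I\sum_{x\in I}dY_x,\qquad I\in\mathcal C_k,
\label{eq:zakai}
\ee
in the It\^o sense, with $p(0)=\psi_k$. The posterior is proportional to $\psi_k(I)p_I$. The likelihood of the record relative to pure noise is $Z^{(k)}_t=e^{-rE_kt}\langle\psi_k,p(t)\rangle$. Equation~\eqref{eq:zakai} is solved by the minors $p_I=\det(z_{x_1},\dots,z_{x_k})$, where $x_1<\dots<x_k<x_1+L$ enumerate $I$ and the vectors $z_x\in\mathbb R^k$ obey
\be
dz_x=r\,z_{x+1}\,dt+z_x\,dY_x,\qquad z_{x+L}=(-1)^{k-1}z_x .
\label{eq:she}
\ee
Thus $p_I$ is a partition function of $k$ non-crossing O'Connell-Yor polymers~\cite{oy}.

The record is always generated by $N$ particles. We define
\be
\lambda_k:=\lim_{t\to\infty}t^{-1}\ln Z_t^{(k)},\qquad K_k:=\lambda_N-\lambda_k .
\ee
If the prior gives positive weight to every $k\in\{0,\dots,L\}$, the posterior probability of a wrong particle number is almost surely $\exp[-t\min_{k\ne N}K_k+o(t)]$. We also define the forgetting rate $K_{\rm f}$ as the largest number such that the posteriors obtained from any two priors on $\mathcal C_N$ are almost surely within $e^{-K_{\rm f}t+o(t)}$ in total variation. Section~A of the EM proves three elementary facts:
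\begin{itemize}
\item[(i)] The limit $\lambda_k$ exists almost surely and in $L^1$. It is the same for every positive $p(0)$ and every initial configuration.
\item[(ii)] $K_k/r$ is nonincreasing in $r$, and $K_k\ge(k-N)^2/(2L)$.
\item[(iii)] $\lambda_k+rE_k$ is concave in $k$, and $K_{\rm f}\ge K_{N+1}+K_{N-1}$.
\end{itemize}

\textit{Continuum limit and main results.}---Introduce a lattice spacing $a$, set $r=1/(ca)$, and let one unit of physical time correspond to $\gamma=2c/a$ units of lattice time. In the frame that moves with the drift, and up to a constant growth rate, this is the scaling that turns Eq.~\eqref{eq:she} into the stochastic heat equation $\partial_tz=\partial_x^2z+\sqrt{2c}\,\xi z$. Hence $c$ is normalized as in Ref.~\cite{gerbino}. We use this correspondence only to fix units. Our continuum rates are limits of lattice rates, with $t\to\infty$ taken first.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $c,\rho>0$. Along any sequence with $a\to0$, $aL\to\infty$ and $N/(aL)\to\rho$,}
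\be
\gamma K_{N\pm1}\to\Delta_\pm,\qquad
\gamma\min_{k\ne N}K_k\to\Delta_+,\qquad
\liminf\gamma K_{\rm f}\ge\Delta_++\Delta_- ,
\ee
\emph{where $\Delta_\pm=\Delta_\pm(c,\rho)$ is given by Eq.~\eqref{eq:main}.}
\medskip

No relation between the two limits is required. In particular, for given $c,\rho$ and any sufficiently small fixed $a$, the sharpening rate stays bounded away from zero as $L\to\infty$. Theorem~1 follows from a formula that holds at finite size. Put
\be
G(\zeta)=\Gamma(\zeta)^Lr^{-L\zeta},\qquad w_j=re^{2\pi\ii j/L}\quad(j\in\mathcal F_N),\qquad h(u)=2u\sin\pi u .
\ee

\medskip\noindent\textbf{Theorem 2.} \emph{For $r>0$, $1\le N<L$ and $1\le k\le\min(N+1,L/2)$, the integral}
\be
\mathcal Z_k(r)=\frac1{k!}\int\prod_{b=1}^k\frac{d\zeta_b}{2\pi\ii}\,
\frac{G(\zeta_b+1)+(-1)^NG(\zeta_b)}{\prod_{j}(\zeta_b-w_j)}\ \prod_{b<b'}h(\zeta_b-\zeta_{b'}),
\label{eq:Zk}
\ee
\emph{taken along a vertical line in $\mathrm{Re}\,\zeta>0$, does not vanish, and}
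\be
\lambda_k=-\frac rL\,\partial_r\ln|\mathcal Z_k|-\frac k2-rE_k .
\label{eq:lambda}
\ee
\medskip

The integrand has no pole at $w_j$, because $G(\zeta+1)=(\zeta/r)^LG(\zeta)$. For $L=2$ and $N=k=1$, Eq.~\eqref{eq:lambda} gives $\lambda_1=\frac12\mathsf K_1(2r)/[\mathsf K_0(2r)+\mathsf K_1(2r)]$ in terms of modified Bessel functions. This agrees with a direct computation for the two-state filter.

\textit{Stationary posterior.}---Fix $1\le k<L$. The $k$ components of $z$ span a subspace $V\subset\mathcal H_k$ with all $p_I>0$, that is, a point of the positive Grassmannian~\cite{postnikov}. The pair $(J_t,V_t)$ is a Markov process. Let $X$ be the vector field $\dot z_x=z_{x+1}$, and let $\delta_x$ be the vector field that rescales $z_x$ and its periodic images. On the Grassmannian $\sum_x\delta_x=0$, so at fixed $J$ the generator of $V_t$ is
\be
\mathcal L=rX+\sum_x\big(n_x\delta_x+\tfrac12\delta_x^2\big).
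\ee

Since the minors $P_x:=\det(z_x,\dots,z_{x+k-1})$ do not vanish, there is a unique periodic difference operator
\be
(Df)_x=f_x-U_xf_{x-1}+d_2(x)f_{x-2}+\dots+d_k(x)f_{x-k}
\ee
with $Dz=0$. Cramer's rule gives $U_{x+k}=XP_x/P_x>0$. Set $W=\sum_xU_x$ and $\beta_x=U_{x+1}-U_x$, and let $e_x$ be the projector on site $x$. Then
\be
\delta_xD=[e_x,D],\qquad XD=(S+\beta)D-DS .
\label{eq:lax}
\ee
The first identity is immediate. In the second, both sides contain only the powers $S^{-1},\dots,S^{-k}$, and both send $z$ to $-DSz$. They agree because $k$ consecutive vectors $z_x$ are independent. The coefficient of $S^{-1}$ gives $XU_x=\beta_xU_x+d_2(x)-d_2(x+1)$, with $d_2=0$ if $k=1$. Therefore
\be
\delta_xW=-\beta_x,\qquad \sum_x\delta_x\beta_x=-2W,\qquad XW=-\tfrac12\sum_x\beta_x^2 .
\label{eq:W}
\ee

The measure $\prod_{x=0}^{L-1}d^kz_x/|P_x|$ is invariant under changes of basis of $V$. Its quotient by Haar measure is a volume $d{\rm vol}$ on the positive Grassmannian. The field $\delta_x$ preserves this volume, and $X$ has divergence $-\sum_xX\ln P_x=-W$. With respect to
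\be
d\mu=e^{-rW}\,d{\rm vol}
\ee
the adjoints are thus $\delta_x^*=-\delta_x-r\beta_x$ and $X^*=-X+W-\frac r2\sum_x\beta_x^2$. There are no boundary terms (Sec.~B of the EM). By Eq.~\eqref{eq:W},
\be
\mathcal L^*=-rX+\sum_x\big[r\beta_x\delta_x+\tfrac12\delta_x^2-n_x(\delta_x+r\beta_x)\big].
\label{eq:adjoint}
\ee
In particular $\mu$ is stationary when no particles are present. For $k=1$ it is the known invariant measure of the periodic polymer~\cite{corwin}. For general $k$, the function $W$ is the superpotential of Marsh and Rietsch~\cite{marsh}.

To include the hidden particles, we let $D$ act on \emph{their} one-body space $\mathcal H_N$ and form the matrix
\be
R(V)=\det D\cdot\textstyle\bigwedge^N(D^{-1}),
\ee
indexed by $\mathcal C_N$. Its entries are signed minors of $D$ of order $L-N$, so $R$ is defined even when $D$ is singular. Since ${\rm tr}\,\beta=0$, Eq.~\eqref{eq:lax} implies
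\be
\delta_xR=[n_x,R],\qquad XR=AR-RA-R\sum_x\beta_xn_x ,
\ee
where $n_x$ is now a diagonal matrix. These are polynomial identities in the entries of $D$, so it suffices to check them for invertible matrices. Insert them in Eq.~\eqref{eq:adjoint}. The terms containing $\beta$ cancel. So do the remaining commutators, because $n_x^2=n_x$ and $\sum_xn_x=N$ give
\[
\sum_x\Big(\tfrac12[n_x,[n_x,R]]-n_x[n_x,R]\Big)=\tfrac12\sum_x(Rn_x-n_xR)=0 .
\]
We are left with
\be
\mathcal L^*R=r(RA-AR).
\label{eq:key}
\ee
A density $\psi_N(J)\phi_J(V)$ relative to $\mu$ is stationary if $\mathcal L^*\phi+r(A-E_N)\phi=0$. By Eq.~\eqref{eq:key}, this holds for $\phi=R\psi_N$. Hence
\be
\nu(J,dV)=\psi_N(J)\,(R\psi_N)_J\;e^{-rW}\,d{\rm vol}
\label{eq:nu}
\ee
is a stationary measure, a priori signed. We show below that its total mass $\mathcal N(r)$ is nonzero for $k\le N+1$. Then $\nu/\mathcal N$ is the unique stationary law (Sec.~B of the EM). For $k=N$ it is the joint law of the true configuration and of its Bayesian posterior.

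The mass determines the growth rate. Let $\pi_x(V)$ be the posterior occupation of site $x$. By It\^o's formula, $\ln\langle\psi_k,p\rangle$ has drift $rE_k+g$, where $g=\sum_x(n_x\pi_x-\frac12\pi_x^2)$ is bounded. Property (i) and bounded convergence give $\int g\,d\nu=\lambda_k\mathcal N$. On the other hand, $L^{-1}\sum_x\ln P_x$ has drift $rW/L+kN/L-k/2$. The difference of these two logarithms is a function of $V$, so its drift integrates to zero against $\nu$. Finally $\int W\,d\nu=-\mathcal N'(r)$, since $R$ does not depend on $r$. We obtain
\be
\lambda_k\,\mathcal N=-\frac rL\,\mathcal N'+\Big(\frac{kN}L-\frac k2-rE_k\Big)\mathcal N .
\label{eq:mass}
\ee

\textit{Contour integrals.}---Integrating Eq.~\eqref{eq:key} shows that $\bar R=\int R\,d\mu$ commutes with $A$. As $E_N$ is simple, $\psi_N^{\sf T}\bar R=\mathcal N\psi_N^{\sf T}$, and one column of $\bar R$ suffices to compute $\mathcal N$. In this section $\propto$ denotes equality up to a nonzero factor that depends only on $L,N,k$.

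Let $M=L-N$, and let $\omega_1,\dots,\omega_M$ be the roots of $\omega^L=(-1)^{N-1}$ other than the $w_j/r$. Jacobi's identity for complementary minors of the Fourier matrix reads
\be
\psi_N(J)\propto(-1)^{\sum_{x\in J}x}\det[\omega_b^x]_{x\notin J}\,.
\label{eq:jacobi}
\ee
Choose the column of $R$ indexed by the complement of $\{k,\dots,k+M-1\}$. By Eq.~\eqref{eq:jacobi} and the Cauchy-Binet formula, its scalar product with $\psi_N$ is proportional to $\det[(D\omega_b^{\,\cdot})_x]_{k\le x<k+M}$. Using $Dz=0$ in row operations, we can write the result as
\be
\mathcal N\propto\int\frac{d\mu}{P_0}\,\det\big[\,z_x\,\big|\,\omega_1^x,\dots,\omega_M^x\,\big]_{0\le x<k+M}\,.
\label{eq:Ndet}
\ee

For $k\le N$, Laplace expansion and Eq.~\eqref{eq:jacobi} show that this determinant is proportional to
\[
\sum_{I\subset\{0,\dots,k+M-1\}}p_I\,\psi_N\big(I\cup\{k+M,\dots,L-1\}\big).
\]
For $k=N+1$ the last row is $x=L$, and $z_x$ and $\omega_b^x$ obey opposite boundary conditions. The rows $0$ and $L$ can then be combined into $(z_0\,|\,0)$ and $(0\,|\,1,\dots,1)$, and the determinant is proportional to $\sum_{I\ni0}p_I\,\psi_N(I\setminus\{0\})$. Both sums are positive, so $\mathcal N\ne0$.

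It remains to average the minors. Section~C of the EM shows that, for $k\le L/2$,
\be
\int\frac{p_I}{P_0}\,d\mu\propto r^{k(k-1)/2}\det[\phi^{\,l}_x]_{x\in I,\,l\in\mathcal F_k},\qquad
\phi^{\,l}_x=\int\frac{d\zeta}{2\pi\ii}\,G(\zeta)\Big(\frac\zeta r\Big)^xe^{2\pi\ii l\zeta},
\label{eq:minors}
\ee
where $I\subset\{0,\dots,L-1\}$. A shift of the contour gives $\phi^{\,l}_L=(-1)^{k-1}\phi^{\,l}_0$, the same boundary condition as for $z$. For $k\le N+1$, Eq.~\eqref{eq:Ndet} is linear in the minors and involves only $x\le L$. We may therefore replace $z$ by $\phi$ in it, keeping the factor $r^{k(k-1)/2}$.

Under the contour integrals, the determinant becomes the Vandermonde determinant of $\zeta_1/r,\dots,\zeta_k/r,\omega_1,\dots,\omega_M$. We have
\[
G(\zeta)\prod_{b=1}^M(\zeta/r-\omega_b)=r^N\,\frac{G(\zeta+1)+(-1)^NG(\zeta)}{\prod_j(\zeta-w_j)} .
\]
Symmetrizing in the $\zeta_b$ produces $\det[e^{2\pi\ii l\zeta_b}]\propto\prod_{b<b'}\sin\pi(\zeta_b-\zeta_{b'})$. Hence $\mathcal N\propto r^{kN}\mathcal Z_k$, and Eq.~\eqref{eq:mass} proves Theorem~2.

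\textit{Thermodynamic limit.}---Fix a sequence with $N\to\infty$ and $N/L\to0$. We treat $r$ as a variable and set
\be
y=\frac{\pi rN}{L},\qquad \sigma=\frac Lr=\frac{\pi N}y,\qquad x_j=\frac{2\pi j}\sigma\in(-y,y).
\ee
All limits below are taken at fixed $y>0$, so that $r,\sigma\to\infty$. Theorem~1 concerns $y\to\pi\rho/c$. Note that $w_j=r+\ii x_j+o(1)$ uniformly in $j$.

In Eq.~\eqref{eq:Zk}, place the contours on $\mathrm{Re}\,\zeta=r+\frac12$. Then move the term containing $G(\zeta+1)$ to $\mathrm{Re}\,\zeta=r-\frac12$, collecting its residues at all the $w_j$. Each variable now sits at one of the $w_j$ or runs along one of two lines. Two variables cannot share a point $w_j$, because $h(0)=0$.

Let $\mathcal Z^0\ne0$ be the term of $\mathcal Z_N$ in which every $w_j$ is occupied. Any other term is specified by $\mathsf p$ variables on the lines and $\mathsf h$ vacant points. Define
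\be
F(\zeta)=G(\zeta+1)\prod_j2\sin\pi(\zeta-w_j).
\ee
Let $\kappa_+$ be the complex measure equal to $F(\zeta)\,d\zeta/2\pi\ii$ on the left line and to $F(\zeta-1)\,d\zeta/2\pi\ii$ on the right line. Let $\kappa_-$ give mass $2\pi/F'(w_j)$ to each $w_j$. Dividing every term by $\mathcal Z^0$ gives the exact expansion
\be
\frac{\mathcal Z_k}{\mathcal Z^0}=\sum_{\mathsf p-\mathsf h=k-N}\frac1{\mathsf p!\,\mathsf h!}
\int\prod_{b=1}^{\mathsf p}d\kappa_+(\zeta_b)\prod_{b=1}^{\mathsf h}d\kappa_-(\eta_b)\,
\frac{\prod_{b<b'}h(\zeta_b-\zeta_{b'})\prod_{b<b'}h(\eta_b-\eta_{b'})}{\prod_{b,b'}h(\zeta_b-\eta_{b'})}.
\label{eq:gas}
\ee

For $|k-N|\le1$ the last fraction is, up to a sign, a product of two Cauchy determinants of size $m=\max(\mathsf p,\mathsf h)$. When $\mathsf p=\mathsf h$ their entries are $1/(\zeta-\eta)$ and $1/[2\sin\pi(\zeta-\eta)]$. Otherwise the entries are $1/(\zeta-\eta)$ and $\frac12\cot\pi(\zeta-\eta)$, and each matrix is completed by a row or column of ones. All entries are bounded, since $\mathrm{Re}(\zeta-\eta)=\pm\frac12+o(1)$. Hadamard's inequality bounds the fraction by $(Cm)^m$. Let $\varepsilon=\|\kappa_+\|\,\|\kappa_-\|$ be the product of the total variations. Whenever $\varepsilon\le1$,
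\be
\frac{\mathcal Z_N}{\mathcal Z^0}=1+O(\varepsilon),\qquad
\frac{\mathcal Z_{N\pm1}}{\mathcal Z^0}=\int d\kappa_\pm+O\big(\varepsilon\|\kappa_\pm\|\big).
\label{eq:leading}
\ee

Section~D of the EM shows that $\|\kappa_\pm\|$ and $|\int d\kappa_\pm|$ both equal
\be
G(r)^{\pm1}\exp\Big\{\sigma\Big[\pm\Big(\frac{y^2}2-\frac1{12}\Big)-m_\pm(y)+o(1)\Big]\Big\},\qquad
m_\pm(y)=\pm\frac1\pi\int_y^\infty\ln\big(1\pm e^{-2\pi u}\big)\,du>0 .
\label{eq:kappa}
\ee
Everything except $m_\pm$ cancels in the product, so $\varepsilon=e^{-\sigma[m_++m_-+o(1)]}$. The first terms in Eq.~\eqref{eq:leading} therefore dominate for \emph{every} $y$, however weak the monitoring.

Theorem~2 now gives $K_{N\pm1}=(r/L)\,\partial_r\Theta_\pm$, where
\be
\Theta_\pm=\ln\Big|\frac{\mathcal Z_{N\pm1}}{\mathcal Z_N}\Big|\pm\frac L2\ln\frac r{2\pi}+Lr\,(E_{N\pm1}-E_N).
\ee
By Stirling's formula, $\ln G(r)=-Lr-\frac L2\ln\frac r{2\pi}+\frac\sigma{12}+o(\sigma)$. Also $Lr(E_{N\pm1}-E_N)=\pm(Lr-\sigma y^2/2)+o(\sigma)$. Combining these with Eqs.~\eqref{eq:leading} and \eqref{eq:kappa}, we find
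\be
\frac{\Theta_\pm}{\pi N}\longrightarrow-\frac{m_\pm(y)}y .
\ee
By (ii), $\Theta_\pm$ is concave in $r$, hence in $y$. The limit is smooth, so the derivatives converge as well, locally uniformly in $y$. This yields
\be
rK_{N\pm1}\longrightarrow m_\pm(y)-y\,m_\pm'(y)=2\int_y^\infty\frac{u\,du}{e^{2\pi u}\pm1}.
\ee
With $\gamma=2c^2r$ and $y\to\pi\rho/c$, this is Eq.~\eqref{eq:main}.

It remains to exclude $k=N\pm j$ with $j\ge2$. For $j\ge N^{2/3}$, property (ii) gives $rK_k\ge j^2/(2\sigma)\to\infty$. For $2\le j<N^{2/3}$, the second differences of $E_k$ are $O(N/L^2)$, so (iii) gives $rK_{N\pm j}\ge j\,[rK_{N\pm1}-O(j/N)]$. Since $0<\Delta_+<\Delta_-$, the minimum is eventually attained at $k=N+1$. The bound on $K_{\rm f}$ follows from (iii). This proves Theorem~1.

\textit{Discussion.}---As $\rho/c\to0$, Eq.~\eqref{eq:main} gives $\Delta_-\to c^2/6$ and $\Delta_+\to c^2/12$. The first value is the growth rate of $\overline{Z\ln Z}$ for one monitored particle~\cite{gerbino}, which is the cost of overlooking a particle that is present. The second is the KPZ free-energy rate~\cite{sasamoto}, which is the cost of postulating a particle in pure noise. Neither value was used in the derivation. In the opposite limit both rates behave as
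\be
\Delta_\pm\simeq2c\rho\,e^{-2\pi^2\rho/c}.
\ee
The absence of a threshold found for one particle thus persists at every density, but the rate has an essential singularity at $c=0$. Summing the signal over the ring already yields a rate $c/(aL)$, by (ii). The plateau $\Delta_+$ exceeds this only when $N\gtrsim e^{2\pi^2\rho/c}$, which suggests that smaller systems would look fuzzy in simulations.

Several questions remain. Theorem~2 holds at fixed lattice spacing, but we have not analyzed it there for arbitrarily weak monitoring. The points $w_j$ then lie on a curved arc, and Eq.~\eqref{eq:gas} calls for other contours. The law~\eqref{eq:nu} also contains the spatial correlations and the Shannon entropy of the posterior, which we have not evaluated. Finally, our argument uses the free-fermion structure of the prior. It does not apply to the symmetric exclusion process, for which a fuzzy phase is predicted~\cite{barratt,nahum}.

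\section*{End Matter}

\textit{A) Elementary properties of the rates.}---Let $T_t$ be the one-body propagator of Eq.~\eqref{eq:she} on $\mathcal H_k$, so that $p(t)=(\bigwedge^kT_t)\,p(0)$. By the Feynman-Kac formula, the entries of $\bigwedge^kT_t$ are integrals of positive weights over non-colliding paths. They are strictly positive for $t>0$. For positive $p(0)$, the quantity $\langle\psi_k,p(t)\rangle$ is therefore within constant factors of $\|\bigwedge^kT_t\|$. The increments of $Y$ are stationary and ergodic, so Kingman's theorem gives convergence almost surely and in $L^1$. Every initial configuration has positive stationary probability, which completes the proof of (i).

By $L^1$ convergence, $K_k$ is the relative entropy per unit time between the laws of the record with $N$ and with $k$ particles. After a change of time, $K_k/r$ is the same quantity for hopping rate $1$ and monitoring rate $1/r$. The monitoring rate can be lowered by adding independent noise to the record, and this cannot increase relative entropy. Nor can keeping only $\sum_xY_x$, which for $k$ particles is a Brownian motion with drift $k$ and variance $L$ per unit time. These two observations prove (ii).

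The number $\Lambda_k=\lambda_k+rE_k$ is the sum of the $k$ largest Lyapunov exponents of $T_t$ on $\mathcal H_k$. Let $\tilde\Lambda_k$ be the same sum with the opposite boundary condition. Changing the boundary condition only inserts signs in the path integrals, so $\tilde\Lambda_k\le\Lambda_k$. The three numbers $\Lambda_{k-1},\tilde\Lambda_k,\Lambda_{k+1}$ are consecutive partial sums of one nonincreasing sequence. Hence $\Lambda_{k-1}+\Lambda_{k+1}\le2\tilde\Lambda_k\le2\Lambda_k$.

For the forgetting rate we follow Ref.~\cite{atar}. The distance between two posteriors is at most a constant times $\|p\wedge p'\|/(\|p\|\,\|p'\|)$. Both vectors are positive at positive times, so both grow at the top exponent. Thus $K_{\rm f}$ is at least the gap between the two largest exponents of $\bigwedge^NT_t$. That gap is
\[
2\Lambda_N-\tilde\Lambda_{N+1}-\tilde\Lambda_{N-1}\ \ge\ 2\Lambda_N-\Lambda_{N+1}-\Lambda_{N-1}\ \ge\ K_{N+1}+K_{N-1},
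\]
where the last step uses the concavity of $E_k$. This proves (iii).

\medskip
\textit{B) Integration by parts and stationarity.}---We first show that $W$ controls all ratios of minors. Let $H$ be a set of $k-1$ integers in the open interval $(x+1-L,x)$. We claim that
\be
p_{H\cup\{x+1\}}\,/\,p_{H\cup\{x\}}\le U_{x+1}.
\label{eq:ratio}
\ee
Equality holds for $H=\{x-k+1,\dots,x-1\}$. For $u<u'<x$, suppressing $k-2$ common indices, the three-term Pl\"ucker relation gives\[
p_{u,x}\,p_{u',x+1}-p_{u,x+1}\,p_{u',x}=p_{u,u'}\,p_{x,x+1}>0 .
\]
So the ratio in Eq.~\eqref{eq:ratio} increases whenever an element of $H$ moves to the right, and the claim follows.

Any configuration can be reached from any other by steps to the right. Therefore $W\ge1$, and $p_I/p_{I'}\le W^C$ for all $I,I'$ with some $C=C(L)$. The sets $\{W\le s\}$ are thus compact in the positive Grassmannian. In the chart where $(z_0,\dots,z_{k-1})$ is the identity matrix, the coordinates and the density of $d{\rm vol}$ are products of such ratios, up to sign. Hence these sets have volume bounded by a polynomial in $s$, and every power of $W$ is $\mu$-integrable.

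Call a smooth function tame if it and all its iterated derivatives along $X$ and the $\delta_x$ are bounded by constants times powers of $W$. Since $Xp=Ap$ and $\delta_xp_I=\mathbf 1_{x\in I}\,p_I$, this class contains the polynomials in the ratios $p_I/p_{I'}$, the functions $\ln(P_x/\langle\psi_k,p\rangle)$, and the restrictions of smooth functions on the full Grassmannian. Insert a smooth cutoff depending on $W/s$ and let $s\to\infty$. By dominated convergence, integration by parts against $\mu$ holds for tame functions without boundary terms. This covers every such step in the text.

In particular, $\nu$ annihilates the generator of $(J_t,V_t)$ applied to any function that is smooth on the full Grassmannian, which is compact. The semigroup preserves such functions, because $V_t=T_tV_0$ and $T_t^{\pm1}$ have all moments. Differentiating in time shows that $\nu$ is invariant.

For uniqueness, couple two copies of the process so that their hidden configurations meet, and use the same record afterwards. By Birkhoff's theorem, a strictly positive matrix contracts Hilbert's projective metric by a factor less than one. The factors for successive unit time intervals form an ergodic sequence under the stationary law, so their product tends to zero. The two copies therefore merge, and a finite invariant signed measure on the positive Grassmannian is determined by its mass. The total variation measure $|\nu|$ is also invariant, so $\nu/\mathcal N$ is a probability measure whenever $\mathcal N\ne0$.

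\medskip
\textit{C) The averaged minors.}---Equation~\eqref{eq:ode} below is the differential equation of Marsh and Rietsch~\cite{marsh}. Its solution by determinants and the role of its fastest-decaying solution are also known from mirror symmetry~\cite{hori,galkin}. We give direct proofs.

Fix $I\subset\{0,\dots,L-1\}$ and write $f=p_I/P_0$, $\langle\cdot\rangle_\mu=\int\cdot\,d\mu$ and $v_I=\langle f\rangle_\mu$. We have $\delta_xf=q_xf$, with $q_x=\mathbf 1_{x\in I}-\mathbf 1_{x<k}$ for $0\le x<L$. The formula for $\delta_x^*$ gives
\be
r\langle U_{x+1}f\rangle_\mu=r\langle U_xf\rangle_\mu-q_xv_I .
\label{eq:ward1}
\ee
The measure $\mu$ annihilates $(rX+\frac12\sum_x\delta_x^2)f$, and $Xf=(Ap)_I/P_0-U_kf$. Hence
\be
r\langle U_kf\rangle_\mu=r(Av)_I+\tfrac12\sum_xq_x^2\,v_I .
\label{eq:ward2}
\ee
Because $\frac12\sum_xq_x^2=-\sum_{x<k}q_x$, these two equations imply $\langle U_0f\rangle_\mu=(Av)_I$. Equation~\eqref{eq:ward1} then determines every $\langle U_xf\rangle_\mu$. Summing over $x$, and using $\partial_rv_I=-\langle Wf\rangle_\mu$ and $\sum_xq_x=0$, we get
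\be
r\,\partial_rv_I=-Lr(Av)_I-d(I)\,v_I,\qquad d(I)=\sum_{x\in I}x-\frac{k(k-1)}2\ge0 .
\label{eq:ode}
\ee
The vector $v$ is positive, so $\partial_r\langle\psi_k,v\rangle\le-LE_k\langle\psi_k,v\rangle$. Thus $\|v\|=O(e^{-LE_kr})$ as $r\to\infty$.

The integrals $\phi^{\,l}_x$ converge because $|l|<L/4$, and they satisfy $r\partial_r\phi_x=-Lr\phi_{x+1}-x\phi_x$. Together with $\phi_L=(-1)^{k-1}\phi_0$, this shows that
\[
\tilde v_I:=r^{k(k-1)/2}\det[\phi^{\,l}_x]_{x\in I,\,l\in\mathcal F_k}
\]
also solves Eq.~\eqref{eq:ode}. It is nonzero, because the functions $\phi^{\,l}_0$ have linearly independent Mellin transforms. Mellin convolution gives
\[
\phi_0^{\,l}=\int_{s_x>0,\ s_1\cdots s_L=1}\exp\Big(-re^{-2\pi\ii l/L}\sum_{x=1}^Ls_x\Big)\prod_{x<L}\frac{ds_x}{s_x}.
\]
Since $\sum_xs_x\ge L$, this function and its derivatives are $O(e^{-Lr\cos(2\pi l/L)})$. The same bound holds for $\phi^{\,l}_x=r^{-x}(-r\partial_r/L)^x\phi^{\,l}_0$. As $\sum_l\cos(2\pi l/L)=E_k$, we obtain $\|\tilde v\|=O(r^Ce^{-LE_kr})$.

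Let $E'<E_k$ be the second largest real part of an eigenvalue of $A$. Suppose that $v$ and $\tilde v$ are independent. Since $A$ is normal, Eq.~\eqref{eq:ode} gives
\[
\partial_r\ln\|v\wedge\tilde v\|\ge-L(E_k+E')-C/r .
\]
This contradicts $\|v\wedge\tilde v\|=O(r^Ce^{-2LE_kr})$. So $v$ is a constant multiple of $\tilde v$, which is Eq.~\eqref{eq:minors}.

\medskip
\textit{D) The one-body terms.}---Define
\[
\ell_\pm(u)=\pm\ln\big(1\pm e^{-2\pi|u|}\big),\qquad
\varphi_\pm(x)=\frac1{2\pi}\int_{-y}^y\ell_\pm(x-x')\,dx' .
\]
The functions $\ell_\pm$ decrease strictly with $|u|$. Hence $\varphi_\pm$ has its unique maximum at $x=0$, where it is analytic and $\varphi_\pm''(0)=\ell_\pm'(y)/\pi<0$. Expanding the logarithms gives
\be
\varphi_+(0)=\tfrac1{24}-m_+(y),\qquad\varphi_-(0)=\tfrac1{12}-m_-(y).
\label{eq:phi0}
\ee

\emph{Total variations.} Stirling's formula gives $\sigma^{-1}\ln[G(r+s)/G(r)]\to s(s-1)/2$, locally uniformly in $s\in\mathbb C$. Also $w_j-w_{j'}=\ii(x_j-x_{j'})(1+o(1))$ uniformly. The logarithms of the products of sines are then Riemann sums with spacing $2\pi/\sigma$. Their only singularity, that of $\ell_-$, is monotone on each side and integrable. We obtain
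\begin{align}
\sigma^{-1}\ln\big|F(r-\tfrac12+\ii x)/G(r)\big|&=-\tfrac18+\tfrac12y^2-\tfrac12(|x|-y)_+^2+\varphi_+(x)+o(1),\label{eq:Fplus}\\
\sigma^{-1}\ln\big|G(r)/F'(w_j)\big|&=-\tfrac12y^2+\varphi_-(x_j)+o(1),\label{eq:Fminus}
\end{align}
uniformly for bounded real $x$ and for all $j$.

The product formula $|\Gamma(u+\ii x)/\Gamma(u)|^2=\prod_{n\ge0}[1+x^2/(u+n)^2]^{-1}$ gives, for some $c_0>0$,
\[
\big|F(r-\tfrac12+\ii x)/G(r)\big|\le\exp\big[-c_0\min(\sigma x^2,L|x|)+CN(1+|x|)\big].
\]
Since $N/L\to0$, the region beyond a large fixed $|x|$ is negligible. Equations~\eqref{eq:phi0}--\eqref{eq:Fminus} therefore prove Eq.~\eqref{eq:kappa} for $\|\kappa_\pm\|$. They also show that everything outside a fixed neighborhood of $x=0$ is exponentially smaller.

\emph{Absence of cancellations.} We use the saddle-point method in the following form. Let $f_\sigma$ be holomorphic near $0$ and converge uniformly to $f$. Suppose that $f$ is real on the real axis, with $f(0)=f'(0)=0$ and $f''(0)<0$. Then, for small fixed $\epsilon$,
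\be
\Big|\int_{-\epsilon}^{\epsilon}e^{\sigma f_\sigma(x)}dx\Big|=e^{o(\sigma)} .
\label{eq:saddle}
\ee
Indeed, $f_\sigma$ has a critical point $x_\sigma\to0$. Shifting the path through it gives $e^{\sigma f_\sigma(x_\sigma)}(2\pi/\sigma|f''(0)|)^{1/2}(1+o(1))$, and $f_\sigma(x_\sigma)\to0$.

The two lines contribute equally to $\int d\kappa_+$. The function $F$ has no zeros near $r-\frac12$, and the Riemann sums above converge for complex $x$ near $0$. So Eq.~\eqref{eq:saddle} applies with $f=\varphi_+-\varphi_+(0)$. This proves Eq.~\eqref{eq:kappa} for $|\int d\kappa_+|$.

For $\kappa_-$, put
\[
Q(\zeta)=1+(-1)^N(\zeta/r)^L,\qquad \Xi(\zeta)=G(r)\,Q(\zeta)/F(\zeta).
\]
In the disc $|\zeta-r|<\frac12\min(y,1)$, the functions $Q$ and $F$ have the same zeros, all simple. Hence $\ln|\Xi|$ is harmonic there. With $s=\zeta-r$, the functions $\sigma^{-1}\ln|\Xi|$ converge in $L^1$ on this disc to
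\[
-\tfrac12\mathrm{Re}(s^2)+\tfrac12|\mathrm{Re}\,s|-\frac1{2\pi}\int_{-y}^y\ln|2\sin\pi(s-\ii x')|\,dx' .
\]
For harmonic functions this implies locally uniform convergence. The limit is even in $\mathrm{Re}\,s$ and equals $-\frac12y^2+\varphi_-(x)$ at $s=\ii x$. Consequently $\sigma^{-1}\ln[\Xi(r+\ii x)/\Xi(r)]\to\varphi_-(x)-\varphi_-(0)$ uniformly for complex $x$ near $0$.

The sum of $G(r)/F'(w_j)$ over $|x_j|\le\epsilon$ is the integral of $\Xi/(2\pi\ii Q)$ around these points. As contour, take the two arcs $|\zeta|=r\pm\epsilon'$, with $\epsilon'\ll\epsilon$ fixed, joined by radial segments midway between consecutive zeros of $Q$.
\begin{itemize}
\item On the radial segments $Q\ge1$, and $\Xi$ is exponentially smaller than $\Xi(r)$.
\item On the outer arc, $|\Xi/Q|\le|\Xi(r)|\,e^{\sigma(C\epsilon'^2-\epsilon'+o(1))}$.
\item On the inner arc, the same bound holds for $|\Xi/Q-\Xi|$.
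\end{itemize}
Up to exponentially smaller terms, only the integral of $\Xi$ along the inner arc remains. We deform it to the segment $\zeta=r+\ii x$, $|x|\le\epsilon$, and apply Eq.~\eqref{eq:saddle}. Its modulus is
\[
|\Xi(r)|\,e^{o(\sigma)}=\exp\{\sigma[-\tfrac12y^2+\varphi_-(0)+o(1)]\}.
\]
This proves Eq.~\eqref{eq:kappa} for $|\int d\kappa_-|$.

\end{document}
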